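# Grid Games Against an Adversary: How Well Can Fixed Grids Compete with a Learned One?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-grid formats let each absmax-scaled block of $g$ values choose among $k$ fixed quantization grids. They have been assessed by comparing their error with that of the best single grid learned for a given distribution. We determine the worst case of this comparison over all unimodal distributions. For $k\le g$ grids with at least $\frac12\ln g$ positive levels, the optimal competitive ratio is $\Theta((\log 2g/\log 2k)^2)$, independently of the bit-width. For large blocks and fine grids, it is asymptotic to $\frac1{12}\ln^2 g$ for one grid, and a second grid multiplies it by exactly $(4+\sqrt7)/14$. Standard number formats behave differently. At a fixed block size, with $N$ positive levels, the integer grid has ratio $\Theta(N)$, the best floating-point format has $\Theta(\log^2N)$, and the best pair of formats has $\Theta((\log\log N)^2)$. Each further format iterates the logarithm again.

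## 1 Introduction

Block-scaled formats for large language models store one scale per small block and round the normalized entries to a grid. Several recent formats also spend spare bits of the scale on choosing among a few grids [1, 2, 3]. A grid built into hardware is fixed before the tensors that it will encode exist.

Egiazarian et al. [1] proposed a competitive analysis for such formats, which divides the error of a grid family by that of the best single grid for the same distribution. For the INT4/FP4 pair IF4 [2], they estimate factors of about 1.10 on Normal data and 1.13 on Student-$t_5$ data.

We ask what happens when the distribution is chosen *after* the grids. How close to the learned grid can $k$ fixed grids stay, if we know only that the data are unimodal? It is not obvious that the ratio stays bounded as the bit-width grows. Rare outliers can push the rest of a block down to an arbitrarily small normalized scale, and a learned grid can follow it there.

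**Contributions.**

1. We show that i.i.d. blocks have an effective dynamic range of $O(\sqrt g)$, however heavy their tails (Lemma 1).
2. We determine the optimal competitive ratio of $k$ grids up to absolute constants (Theorem 2). A bounded ratio takes $\Theta(\log g)$ selector bits.
3. We find the exact leading constants for one and two grids, and explicit grids attaining them (Theorem 3).
4. We give the order of the ratio of every family of integer and floating-point formats (Theorem 4). At 4 bits and $g=16$, we show that the ratio of IF4 exceeds 2 (Proposition 5).

## 2 Related Work

**Multiple grids.** Our model and benchmark come from [1], the closest work. It proves that a second learned grid stops helping as $g\to\infty$ for a fixed bounded source, and it estimates competitive factors one source at a time. IF4 [2], MXpand [3] and LO-BCQ [4] are practical multi-grid formats. Helcig et al. [5] find experimentally that no standard fixed grid is best in all settings, and tune a compander per model. Selecting a code for each block is classical in universal quantization [6]. To our knowledge, none of these works bounds the worst-case ratio studied here.

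**Number formats.** Analyses of block-scaled formats usually assume a specified source, such as a Normal or Student-$t$ law [7, 8, 9]. In that setting, Orr et al. [8] observe that the best exponent width generally does not change with the bit-width. Theorem 4 shows that in the worst case it must grow.

**Robust quantization.** We use the ideas behind the cube-root allocation rule [10] and logarithmic companding [11]. Minimax quantizers are known for unimodal sources [12], contaminated sources [13] and probability vectors [14]. They minimize the worst *absolute* distortion, whereas we divide by each source's own optimum. Harbuzova et al. [15] bound the price of universality over the distortion metric, for vector quantizers.

The range $\sqrt g$ also appears in gradient quantizers with exponential levels [16], whose error is compared with the energy of the whole vector. Absmax scaling encodes the largest entry exactly, so we must exclude its energy. This is why Lemma 1 needs independence.

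## 3 The Competitive Ratio of $k$ Grids

### 3.1 Problem Setup

A block $X$ has $g\ge2$ i.i.d. entries with $0<\mathbb EX_1^2<\infty$. Put $Z_i=|X_i|$ and $M=\max_iZ_i$. We call the source *unimodal* if the law of $Z_1$ consists of a nonincreasing density $f$ on $(0,\infty)$ and possibly an atom at zero. This includes centered Normal, Laplace and Student-$t$ laws and their scale mixtures, whenever the variance is finite.

As in the theory of [1], signs are stored separately. An *$N$-grid* is a set $B\subset[0,1]$ that contains $0$ and $1$ and has at most $N$ positive levels. Four bits correspond to $N=7$. With $\psi_B(a)=\operatorname{dist}(a,B)^2$, the block loss and the risk of a family $\mathcal G$ are

$$L_B(X)=\frac{M^2}g\sum_{i=1}^g\psi_B(Z_i/M),\qquad R(\mathcal G)=\mathbb E\min_{B\in\mathcal G}L_B(X).$$

Zero blocks have zero loss. Write $R(B)=R(\{B\})$, and let $R^\star$ be the least risk of a single $N$-grid on the given source. For families of $N$-grids, define

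$$\rho(\mathcal G)=\sup_{\text{unimodal sources}}\frac{R(\mathcal G)}{R^\star},\qquad \rho_k(g,N)=\inf_{|\mathcal G|\le k}\rho(\mathcal G).$$

### 3.2 Theoretical Analysis

Complete proofs are in Appendix B. Let $Y=\max_{i\ge2}Z_i$, and define

$$V(a)=\mathbb E[Z_1^2;\ Z_1<aY],\qquad V=V(1).$$

Thus $V$ is the energy per coordinate of the entries that need rounding. Little of it can lie far below the normalized scale $g^{-1/2}$.

**Lemma 1 (Dynamic range).** *For $0<a\le1$, we have $V(a)\le2a\sqrt{g-1}\,V$.*

The adversary therefore has only about $\log g$ scales to choose from. The main result quantifies what this is worth.

**Theorem 2 (Optimal ratio).** *There are absolute constants $c,C>0$ such that, for all $g\ge2$, $N\ge\frac12\ln g$ and $1\le k\le g$,*

$$c\left(\frac{\log2g}{\log2k}\right)^2\le\rho_k(g,N)\le C\left(\frac{\log2g}{\log2k}\right)^2.$$

*The upper bound holds for every $N\ge1$, and even if a single member of the family must serve all blocks of the source.*

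**Proof sketch.** Divide $[g^{-1/2},1]$ into about $\log k$ bands of equal logarithmic width. Then $k$ grids suffice to approximate every allocation of levels to bands, including that of the learned grid. Not knowing the source within a band costs the square of the band's width.

Conversely, any grid has only $O(N/\log g)$ levels near a typical scale. Hence some set of $r\approx\log k$ scales is poorly served by all $k$ grids. A source with equal energy at these scales lets the learned grid spend $N/r$ levels on each. Concentration shows that choosing per block does not help the family.

For one and two grids we can identify the constants.

**Theorem 3 (The worst-case power of two grids).** *If $g\to\infty$ and $N/\ln g\to\infty$, then*

$$\rho_1(g,N)\sim\frac{\ln^2g}{12},\qquad \rho_2(g,N)\sim\frac{4+\sqrt7}{14}\cdot\frac{\ln^2g}{12}.$$

**Proof sketch.** One grid should be geometric on $[g^{-1/2},1]$. In a pair, each grid specializes in one logarithmic half of this range. If the source has equal energy at one scale in each half, the learned grid must split its levels, which multiplies its error by 4. Each fixed grid can therefore afford 7 times its usual error on its weak half, since $(1+7)/2=4$. A convexity argument shows that no other pair does better.

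### 3.3 Integer and Floating-Point Families

Let $N+1=EQ$, where $E\ge2$ and $Q\ge1$ are powers of two. The format $\mathrm{FP}_E$ has $\log_2E$ exponent bits and $\log_2Q$ mantissa bits. Its levels are

$$\{0,1,\dots,2Q-1\}\ \cup\ \{(Q+j)2^i:\ 0\le j<Q,\ 1\le i\le E-2\},$$

divided by the largest one. Thus $\mathrm{FP}_2$ is the integer grid, and for $N=7$ the format $\mathrm{FP}_4$ is E2M1. Write $\log^{(k)}$ for the $k$-fold iterated logarithm.

**Theorem 4 (Standard formats).** *Let $E_1<\dots<E_k\le E_{k+1}:=N+1$. With constants depending only on $g$ and $k$,*

$$\rho(\{\mathrm{FP}_{E_1},\dots,\mathrm{FP}_{E_k}\})=\Theta\Big(E_1^2+\sum_{j=1}^kE_jE_{j+1}2^{-E_j}\Big).$$

*As $N\to\infty$, a family with bounded exponent widths has ratio $\Theta(N)$, and the best family of $k$ formats has ratio $\Theta((\log^{(k)}N)^2)$.*

**Proof sketch.** The narrowest format handles ordinary blocks and pays $E_1^2$ for its exponent bits. Wider formats are needed only when the second-largest entry is far below the maximum, and Lemma 1 limits the weight of such blocks. The $j$-th summand is the cost at the crossover between consecutive formats.

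**Case study: IF4.** Neither INT4 nor E2M1 has a normalized level in $(0,1/12)$. A source with about one percent of outliers exploits this.

**Proposition 5.** *Let $g=16$ and $N=7$. Every finite family with no level in $(0,1/12)$, and in particular IF4, has $\rho(\mathcal G)>2$.*

## 4 Proposed Grid Families

Put $\Lambda=\frac12\ln g$ and $\sigma=e^{-\Lambda}=g^{-1/2}$.

### 4.1 The Cubic Tail

Below $\sigma$, all our grids use the levels

$$T_m=\{\sigma(j/m)^3:\ 0\le j\le m\}.$$

These replace the equally spaced subnormals of a floating-point format. By Lemma 1, they handle all scales below $\sigma$ at a cost of $O(V/m^2)$.

### 4.2 The Band Family

Let $N\ge4$, $r=\max\{1,\lfloor\frac12\log_2k\rfloor\}$ and $\ell=\Lambda/r$. The bands are $I_i=[e^{-i\ell},e^{-(i-1)\ell}]$ for $1\le i\le r$. For positive integers $q_1,\dots,q_r$ with sum $2r$, set $N_i=\lfloor q_iN/(4r)\rfloor$ and

$$B_q=T_{\lfloor N/4\rfloor}\cup\{1\}\cup\{e^{-i\ell+j\ell/N_i}:\ 1\le i\le r,\ 0\le j<N_i\}.$$

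Each $B_q$ is an $N$-grid, and there are at most $\binom{2r-1}{r-1}\le4^{r-1}\le k$ of them. This family attains the upper bound of Theorem 2.

### 4.3 The Geometric Grid and the $\sqrt7$ Pair

Here we work in the limit of Theorem 3. A set has *step $\tau$* on an interval if it contains the endpoints and its consecutive levels there have ratio at most $e^\tau$. Such a set $\Gamma\subset[0,1]$ may accumulate at zero. Its *truncation* is $T_m\cup(\Gamma\cap[\sigma,1])$, where $m=\lceil N/\sqrt\Lambda\rceil=o(N)$.

For one grid, truncate a set with step $\tau$ on $[0,1]$. We obtain an $N$-grid with $\tau=(1+o(1))\Lambda/N$.

For two grids, put $\theta=g^{-1/4}$ and $\eta=1/\Lambda$, and truncate the following sets:

- $\Gamma_1$ has step $\tau$ on $[\eta^2\theta,1]$ and step $\sqrt7\,\tau$ below.
- $\Gamma_2$ has step $\tau$ on $[0,\theta]$ and step $\sqrt7\,\tau$ above.

Each needs $(1+o(1))\gamma\Lambda/\tau$ levels in $[\sigma,1]$, where

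$$\gamma=\tfrac12(1+7^{-1/2}),\qquad\gamma^2=\tfrac{4+\sqrt7}{14}.$$

We can therefore take $\tau=(1+o(1))\gamma\Lambda/N$.

## 5 Discussion and Conclusions

On unimodal data, the price of fixing well-designed grids in advance depends on the block size and not on the precision. For large blocks, no bounded number of grids matches the learned grid on every source. Still, the first selector bit more than halves the worst-case ratio. This is consistent with the vanishing advantage in [1], where the source is fixed and both grids are learned from it.

Neither assumption on the source can be dropped. Without unimodality, a source supported on $\{a,1\}$ has $R^\star=0$ for $N\ge2$, and any finite family misses some $a$. Without independence, take one entry equal to 1 and the others uniform on a sufficiently short interval $[0,s]$. A given family rounds all the others to zero, which gives ratio $(2N-1)^2$.

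The exact constants for $k\ge3$ remain open.

## References

1. V. Egiazarian, E. Schultheis, A. Panferov, E. Killian, T. Hoefler, D. Alistarh. Grid Games: The power of multiple grids for quantizing large language models. arXiv:2605.12327.
2. J. Cook et al. Adaptive block-scaled data types. arXiv:2603.28765.
3. I. Colbert et al. Extracting a bit more from microscaling formats. arXiv:2612.45276.
4. R. Elangovan, C. Sakr, A. Raghunathan, B. Khailany. LO-BCQ: Locally optimal block clustered quantization for 4-bit (W4A4) LLM inference. *TMLR*, 2025.
5. M. Helcig, E. Killian, D. Alistarh. SHq: Learnable grids for LLM weight quantization. arXiv:2611.02966.
6. P. Chou, M. Effros, R. Gray. A vector quantization approach to universal noiseless coding and quantization. *IEEE Trans. Inf. Theory*, 1996.
7. I. Soloveychik, I. Lyubomirsky, X. Wang, S. Bhoja. Block format error bounds and optimal block size selection. arXiv:2210.05470.
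8. D. Orr, L. Ribar, C. Luschi. Optimal formats for weight quantisation. arXiv:2505.12988.
9. M. Chen et al. INT v.s. FP: A comprehensive study of fine-grained low-bit quantization formats. arXiv:2510.25602.
10. P. Panter, W. Dite. Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proc. IRE*, 1951.
11. B. Smith. Instantaneous companding of quantized signals. *Bell Syst. Tech. J.*, 1957.
12. W. Bath, V. VandeLinde. Robust memoryless quantization for minimum signal distortion. *IEEE Trans. Inf. Theory*, 1982.
13. H. V. Poor. Robust quantization of ε-contaminated data. *IEEE Trans. Commun.*, 1985.
14. A. Adler, J. Tang, Y. Polyanskiy. Efficient representation of large-alphabet probability distributions. *IEEE J. Sel. Areas Inf. Theory*, 2022.
15. A. Harbuzova, O. Ordentlich, Y. Polyanskiy. Price of metric universality in vector quantization is at most 0.11 bit. arXiv:2602.05790.
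16. S. Horváth et al. Natural compression for distributed deep learning. *MSML*, 2022.

## A Limitations

We assume i.i.d. entries, exact absmax scales, sign-symmetric grids and squared error. Scale search and asymmetric grids are not covered. The constants in Theorems 2 and 4 are not optimized, and Theorem 3 is asymptotic, so only Proposition 5 is a numerical statement about 4-bit formats. We report no experiments and do not claim that the hard sources occur in trained models.

## B Complete Proofs

The positive constants $c,C$ may change between occurrences. They are absolute except in B.4.

### B.1 Preliminaries

Zero entries and maximal entries are encoded exactly. By exchangeability,

$$R(B)=\int_0^1\psi_B(a)w(a)\,da,\qquad w(a)=\mathbb E[Y^3f(aY);\ Y>0].$$

The weight $w$ is nonincreasing, and $V(a)=\int_0^at^2w(t)\,dt$. In particular, $R(B)\le V$.

Following Khinchin's representation of unimodal laws, write $w(a)=\nu([a,1])$ almost everywhere. Then $\pi(ds)=s^3\nu(ds)/(3V)$ is a probability measure on $(0,1]$, and

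$$R(B)=V\int\phi_B\,d\pi,\qquad\phi_B(s):=\frac3{s^3}\int_0^s\psi_B. \tag{1}$$

If $B$ has $n$ levels in an open interval $I$, the points of $I$ within distance $t$ of $B$ have measure at most $(2n+2)t$. Hence

$$\int_I\psi_B\ge\frac{|I|^3}{12(n+1)^2}. \tag{2}$$

If $B$ consists of zero and $n$ positive levels, the corresponding measure in $[0,s]$ is at most $(2n+1)t$. Hence

$$\phi_B(s)\ge(2n+1)^{-2},\qquad\text{and so}\qquad R^\star\ge V(2N+1)^{-2}. \tag{3}$$

The first bound is attained by the levels $js/(n+\frac12)$, $0\le j\le n$.

**Proof of Lemma 1.** Let $n=g-1$, $u(t)=\mathbb P(Z_1>t)$ and $h(v)=1-(1-v)^n$, so that $\mathbb P(Y>t)=h(u(t))$. There are no positive atoms, so

$$V=\int_0^\infty2t\,\mathbb P(t<Z_1<Y)\,dt=\int_0^\infty2t\int_0^{u(t)}h(v)\,dv\,dt.$$

Since $h(v)\ge v$ and $0\le h'\le n$, the inner integral is at least $u(t)^2/2$ and at least $h(u(t))^2/(2n)$. By Cauchy–Schwarz,

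$$V(a)\le\mathbb E\min(Z_1,aY)^2=\int_0^\infty2t\,u(t)\,h(u(t/a))\,dt\le(2V)^{1/2}(2na^2V)^{1/2}.\qquad\square$$

**The cubic tail.** Suppose $B\supset T_m$. Rounding down gives $\psi_B(a)\le9m^{-2}a^2(\sigma/a)^{2/3}$ on $(0,\sigma]$. The last factor is decreasing, so Lemma 1 yields

$$\int_0^\sigma\psi_Bw\le\frac9{m^2}\int_0^\sigma(\sigma/a)^{2/3}\,2\sqrt g\,V\,da=\frac{54V}{m^2}. \tag{4}$$

### B.2 Upper Bounds

**Upper bound in Theorem 2.** If $N<4$, every grid has $R(B)\le V\le49R^\star$. Otherwise use the band family, and put $V_i=\int_{I_i}a^2w(a)\,da$.

We have $\ell>1/3$, and $\ell\ge\ln2$ if $r>1$, because $k\le g$. A point $a\in I_i$ is within distance $a\min(1,\ell/N_i)\le3\ell a/(N_i+1)$ of $B_q$. By (4),

$$R(B_q)\le9\ell^2\sum_i\frac{V_i}{(N_i+1)^2}+\frac{CV}{N^2}. \tag{5}$$

Let $B^\star$ be an optimal grid, with $n_i$ levels in $(e^{-i\ell}/2,e^{-(i-1)\ell})$. Each level is counted at most twice, so $\sum_in_i\le2N$. We can therefore choose $q$ with $q_i\ge1+\lfloor rn_i/(2N)\rfloor$ for all $i$. Then $N_i+1>n_i/8$, and so $8(N_i+1)\ge n_i+1$.

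For $s\in I_i$, monotonicity of $w$ and (2) give

$$\int_{s/2}^s\psi_{B^\star}w\ge\frac{s^3w(s)}{96(n_i+1)^2}.$$

Integrating against $ds/s$ and summing over the bands yields $\sum_iV_i/(n_i+1)^2\le96\ln2\cdot R^\star$. With (3) and (5), this gives $R(B_q)\le C\ell^2R^\star$. Finally, $\ell\le C\log2g/\log2k$. $\square$

**Upper bounds in Theorem 3.** On a gap $[u,v]$ of $\Gamma$, Hölder's inequality gives

$$\int_u^v\psi_\Gamma=\frac{(v-u)^3}{12}\le\frac{\ln^2(v/u)}{12}\int_u^va^2\,da.$$

Let $0\le\zeta<1$. Suppose that all gaps have $\ln(v/u)\le\tau'$, and that those meeting $(\zeta s,s)$ have $\ln(v/u)\le\tau$. Summing over gaps,

$$\phi_\Gamma(s)\le(e^{3\tau}\tau^2+\zeta^3\tau'^2)/12. \tag{6}$$

The truncation $B$ of $\Gamma$ contains $\sigma$, so $\psi_B\le\psi_\Gamma$ on $[\sigma,1]$. By (3) and (4),

$$R(B)\le V\int\phi_\Gamma\,d\pi+O(\Lambda)R^\star.$$

For the single grid, (3) and (6) now give the ratio $(1+o(1))N^2\tau^2/3=(1+o(1))\Lambda^2/3$, as claimed.

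For the pair, (6) bounds $\phi_{\Gamma_1}$ on $[\eta\theta,1]$ and $\phi_{\Gamma_2}$ on $(0,\theta]$ by $(1+o(1))\tau^2/12$. It bounds both by $(7+o(1))\tau^2/12$ everywhere. With $x^3=\pi([\theta,1])$ and $y^3=\pi((0,\eta\theta])$, we obtain

$$\min_j\int\phi_{\Gamma_j}\,d\pi\le(1+o(1))\frac{\tau^2}{12}\big(1+6\min(x,y)^3\big).$$

Let $B^\star$ have $n_1$ levels in $(\eta\theta,1]$ and $n_2$ in $(0,\eta\theta]$. By (2), the function $4\phi_{B^\star}$ is at least $(1-\eta)^3/(n_1+1)^2$ on $[\theta,1]$. It is at least $1/(n_2+1)^2$ on $(0,\eta\theta]$, and at least $1/(N+2)^2$ everywhere. By Hölder's inequality,

$$\frac{x^3}{(n_1+1)^2}+\frac{y^3}{(n_2+1)^2}\ge\frac{(x+y)^3}{(N+2)^2}.$$

Hence $R^\star\ge(1-o(1))\frac V{4N^2}(1+3xy(x+y))$. Since $3xy(x+y)\ge6\min(x,y)^3$, the ratio is at most $(1+o(1))N^2\tau^2/3=(1+o(1))\gamma^2\Lambda^2/3$. All error terms are uniform over sources. $\square$

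### B.3 Lower Bounds

Fix $\delta\in(0,1/10)$. Assume that $N\ge\Lambda$ and that $g\ge g_0(\delta)$ is sufficiently large. Constants in $O(\delta)$ are absolute.

Let $U$ be the uniform grid with $\lceil\delta N\rceil\le2\delta N$ gaps, so that $\psi_U\le\beta:=(\delta N)^{-2}$. Adding $U$ to a grid can only reduce its loss. Let $J=[g^{\delta-1/2},1/2]$.

**Lemma 6 (Hard sources).** *Let $|\mathcal G|\le g$ and $r\le\log_22g$. For any $s_1,\dots,s_r\in J$ and any $t_i\ge0$ with $\sum_it_i=1$,*

$$\rho(\mathcal G)\ge e^{-O(\delta)}\frac{4N^2}{1+4r/N}\min_{B\in\mathcal G}\sum_it_i^3\phi_{B\cup U}(s_i).$$

**Proof.** Put $W=g^\delta$. Each magnitude is drawn independently as follows.

- With probability $\sqrt W/g$ it is an *anchor*, uniform on $[0,1]$.
- With probability $p_i=Wt_i^3/(gs_i^2)$ it has *type $i$* and is uniform on $[0,s_i]$.
- Otherwise it is zero.

Since $\sum_ip_i\le g^{-\delta}$, this defines a unimodal source. Some anchor exceeds $1-\delta$, except with probability at most $e^{-\delta\sqrt W}$. On this event, $M$ is the largest anchor. Conditionally on the positions and values of the anchors, the other entries are independent. A type-$i$ entry then has mean squared error

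$$\frac{M^3}{s_i}\int_0^{s_i/M}\psi_B \tag{7}$$

under a grid $B$.

*The family.* With probability $1-o(1)$, there are also at most $\delta g$ anchors. Condition on such a configuration. Under $B\cup U$, the total error of the other entries is a sum of independent terms in $[0,\beta]$. By (7), its mean satisfies

$$\mu_B\ge(1-\delta)^4\frac W3\sum_it_i^3\phi_{B\cup U}(s_i).$$

By (3) and $\sum_it_i^3\ge r^{-2}$, we have $\mu_B/\beta\ge c\delta^2W/r^2$. By Chernoff's bound, the sum falls below $(1-\delta)\mu_B$ with probability at most $\exp(-\delta^2\mu_B/(2\beta))=o(1/g)$. A union bound over $\mathcal G$ gives

$$gR(\mathcal G)\ge(1-\delta)^6\frac W3\min_{B\in\mathcal G}\sum_it_i^3\phi_{B\cup U}(s_i).$$

*The learned grid.* Put $N'=(1-2\delta)N$, $m_i=\lfloor t_iN'\rfloor$ and $s_i'=s_i/(1-\delta)$. Add to $U$ the levels $js_i'/(m_i+\frac12)$ for $1\le j\le m_i$ and all $i$. The result is an $N$-grid.

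Bound the error of each anchor by $\beta$, and do the same for all entries when no anchor exceeds $1-\delta$. For the remaining entries, use (7) and the equality case of (3). This gives

$$gR^\star\le\frac W{3(1-\delta)^3}\sum_i\frac{t_i^3}{(2m_i+1)^2}+\beta\big(\sqrt W+ge^{-\delta\sqrt W}\big).$$

The last term is $o(W/N^2)$. For $x\ge0$ we have $x^3/(2\lfloor x\rfloor+1)^2\le(x+3)/4$. This is clear for $x<1$, and for $x\ge1$ it follows from $(x+3)(2x-1)^2-4x^3=(8x-3)(x-1)\ge0$. Taking $x=t_iN'$ bounds the sum by $(1+4r/N)/(4N'^2)$. Dividing the two risk bounds proves the lemma. $\square$

The block loss is continuous in $X$, so the atom of this source can be replaced by a narrow uniform component if a density is desired.

**Lemma 7 (Resolution budget).** *If a grid $B$ has $n$ positive levels, then*

$$\int_\sigma^1\phi_B(s)^{-1/2}\,\frac{ds}s\le e^{O(\delta)}\sqrt{12}\,(n+\Lambda/\delta+1).$$

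**Proof.** For $l\ge0$, let $n_l$ count the levels in $H_l=(e^{-(l+1)\delta},e^{-l\delta})$. The weights $\omega_i=(1-e^{-3\delta})e^{-3i\delta}$, $i\ge0$, sum to 1. For $s\in H_{l-1}$, apply (2) to $H_l,H_{l+1},\dots$ to get

$$\phi_B(s)\ge\frac{e^{-3\delta}(1-e^{-\delta})^3}{4(1-e^{-3\delta})}\sum_{i\ge0}\frac{\omega_i}{(n_{l+i}+1)^2}.$$

The prefactor is $e^{O(\delta)}\delta^2/12$. By Jensen's inequality,

$$\phi_B(s)^{-1/2}\le e^{O(\delta)}\frac{\sqrt{12}}\delta\sum_{i\ge0}\omega_i(n_{l+i}+1).$$

Each $H_l$ has measure $\delta$ under $ds/s$. Summing over $1\le l\le\lceil\Lambda/\delta\rceil$ finishes the proof. $\square$

Write $\xi_B=\phi_{B\cup U}^{-1/2}$, and let $S$ be log-uniform on $J$. The logarithmic length of $J$ is $(1-2\delta)\Lambda-\ln2$. By Lemma 7, every $N$-grid satisfies

$$\mathbb E\,\xi_B(S)\le K:=e^{O(\delta)}\sqrt{12}\,(N/\Lambda+2/\delta). \tag{8}$$

**Lower bound in Theorem 2.** Take $\delta=1/20$, so that $K\le CN/\Lambda$. Let $r=\lfloor\log_22k\rfloor$, and let $s_1,\dots,s_r$ be independent copies of $S$.

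By Markov's inequality, $\xi_B(s_i)>16K$ has probability at most $1/16$. The probability that this happens for at least $r/2$ indices is at most $2^r16^{-r/2}=2^{-r}<1/k$. Hence there are scales such that every $B\in\mathcal G$ has $\phi_{B\cup U}(s_i)\ge(16K)^{-2}$ for at least $r/2$ indices. Since $r\le CN$, Lemma 6 with $t_i=1/r$ gives $\rho(\mathcal G)\ge c\Lambda^2/r^2$.

For $g<g_0$, take the uniform source. Its weight $w$ is constant, so the uniform grid gives $R^\star\le V/(4N^2)$. Applying (1) and (3) to the union of the grids gives $R(\mathcal G)\ge V/(2kN+1)^2$. Thus $\rho(\mathcal G)\ge4/(9g_0^2)$, which suffices after adjusting $c$. $\square$

The constant for two grids comes from a planar inequality.

**Lemma 8.** *Let $\mathcal S\subset(0,\infty)^2$. Suppose that, for all $p,q\in\mathcal S$ and $t\in[0,1]$,*

$$\min_{j=1,2}\left(\frac{t^3}{p_j^2}+\frac{(1-t)^3}{q_j^2}\right)\le1.$$

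*Then every point of the convex hull of $\mathcal S$ has a coordinate at least $\gamma$.*

**Proof.** Suppose that some point of the hull has both coordinates below $\gamma$. By Carathéodory's theorem, it lies in a triangle with vertices in $\mathcal S$. Move it in direction $(-1,-1)$ until it reaches an edge. We obtain $p,q\in\mathcal S$ and $\alpha\in[0,1]$ such that both coordinates of $\alpha p+(1-\alpha)q$ are below $\gamma$.

Taking $t=1$ shows that each point of $\mathcal S$ has a coordinate at least 1. Since $\gamma<1$, we may assume that $p_1,q_2\ge1$ and $p_2,q_1<1$. It follows that both $\alpha$ and $1-\alpha$ exceed $1-\gamma>0.3$.

For each $j$, the values of $t$ for which the $j$-th expression is at most 1 form a nonempty closed set. These two sets cover $[0,1]$, so they share a point $t$. It lies in $(0,1)$ because $p_2,q_1<1$.

Let $\kappa(t)=(1-t)/\sqrt{1+t+t^2}$. The convex function $(u,v)\mapsto t^3u^{-2}+(1-t)^3v^{-2}$ equals 1 at $(1,\kappa(t))$ and is at most 1 at $(p_1,q_1)$. Its tangent plane at the first point gives

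$$q_1\ge\kappa(t)-\frac{t^3}{(1+t+t^2)^{3/2}}(p_1-1)\ge\kappa(t)-\frac{p_1-1}5.$$

Since $\alpha>1/5$, we get $\gamma>\alpha+(1-\alpha)\kappa(t)$. Equivalently, $1-\alpha>(1-\gamma)/(1-\kappa(t))$. By symmetry, $\alpha>(1-\gamma)/(1-\kappa(1-t))$.

The derivative $\kappa'(t)=-\frac32(1+t)(1+t+t^2)^{-3/2}$ is increasing. So $\kappa$ is convex, and hence so is $1/(1-\kappa)$. Adding the two inequalities gives

$$1>\frac{2(1-\gamma)}{1-\kappa(1/2)}=\frac{2(1-\gamma)}{1-7^{-1/2}}=1,$$

a contradiction. $\square$

**Lower bounds in Theorem 3.** Since $N/\Lambda\to\infty$, we eventually have $K=e^{O(\delta)}\sqrt{12}\,N/\Lambda$.

For one grid $B$, (8) provides $s\in J$ with $\xi_B(s)\le K$. Lemma 6 with $r=1$ gives $\rho\ge e^{-O(\delta)}4N^2/K^2=e^{-O(\delta)}\Lambda^2/3$.

For a pair $B_1,B_2$ with ratio $\rho$, apply Lemma 6 with $r=2$. It shows that the compact set

$$\mathcal S=\{\lambda(\xi_{B_1}(s),\xi_{B_2}(s)):\ s\in J\}$$

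satisfies the hypothesis of Lemma 8, with $\lambda^2=e^{O(\delta)}\rho/(4N^2)$. The mean of $\lambda(\xi_{B_1}(S),\xi_{B_2}(S))$ lies in its convex hull, so (8) gives $\lambda K\ge\gamma$. Hence $\rho\ge e^{-O(\delta)}\gamma^2\Lambda^2/3$. Letting $\delta\to0$ proves both bounds. $\square$

### B.4 Proof of Theorem 4

Here constants may depend on $g$ and $k$. A gap of $\mathrm{FP}_E$ containing $a$ has length $\Theta(E\max(a,2^{-E})/N)$. Define

$$D(a)=\min\Big\{(N+1)a,\ \min_{j\le k}E_j\max(a,2^{-E_j})\Big\}.$$

**Upper bound.** Let $a\in\{1,\frac12,\frac14,\dots\}$, and consider the event that the second-largest normalized magnitude lies in $(a/2,a]$. On it, the best format has loss at most $CM^2D(a)^2/N^2$. By Lemma 1, the integral of $M^2$ over this event is at most $4gV(a)/a^2\le CV/a$. With (3), this gives

$$\rho\le C\sum_aD(a)^2/a.$$

The terms with $a\ge2^{-E_1}$ have $D(a)\le E_1a$ and sum to at most $2E_1^2$. For any other $a$, let $j\le k$ be the largest index with $a<2^{-E_j}$. Then $D(a)\le\min(E_j2^{-E_j},E_{j+1}a)$. The upper bound follows from the geometric-series estimate $\sum_a\min(u,va)^2/a\le4uv$.

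**Lower bound.** Fix any $a\in(0,1]$. Let each magnitude be uniform on $[0,1]$ with probability $a/2$, and uniform on $[0,a/2]$ otherwise. A nonmaximal entry above $a/2$ requires two entries of the first kind, so $V\le ga^2/4$. Hence $R^\star\le Ca^2/N^2$, by (5) with $r=1$, or by $R^\star\le V$ if $N<4$.

With probability at least $ca$, we have $Z_1>1/2$ and all other entries are of the second kind. Given this event and $Z_1$, the ratio $Z_2/M$ is uniform on $[0,s]$ for some $s\in[a/2,a]$. The union of the formats has at most $CNa/D(a)$ levels in $(s/2,s)$, and $Na/D(a)\ge1/2$. By (2), the risk of the family is at least $caD(a)^2/N^2$. Thus

$$\rho\ge cD(a)^2/a.$$

Taking $a=1$ gives $\rho\ge cE_1^2$. Now take $a=E_j2^{-E_j}/E_{j+1}$. Since $E2^{-E}$ decreases for $E\ge2$, we have $D(a)\ge E_j2^{-E_j}$. This gives $\rho\ge cE_jE_{j+1}2^{-E_j}$, and completes the formula.

**Optimization.** If $E_k$ is bounded, the formula is $\Theta(N)$.

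For the best family, work downward from $E_{k+1}=N+1$, and let $E_j$ be the power of two in $[2\log_2E_{j+1},4\log_2E_{j+1})$. For large $N$ these increase with $j$, each summand is at most 1, and $E_1=O(\log^{(k)}N)$.

Conversely, suppose that the expression in the theorem equals $x^2$. Then $E_1\le x$ and $E_{j+1}\le x^22^{E_j}$. By induction $E_j\le x_j$, where $x_1=x$ and $x_{j+1}=8^{x_j}$. Hence $x_{k+1}>N$, so $x=\Omega(\log^{(k)}N)$. $\square$

### B.5 Proof of Proposition 5

Put $\varepsilon=1/48$ and $p=1/96$. Let each magnitude be uniform on $[0,1]$ with probability $p$, and uniform on $[0,\varepsilon]$ otherwise.

**The family.** With probability $(1-p)(1-(1-p)^{15})>0.1438$, a given entry $z$ is of the second kind and some other entry is of the first kind. Let $y$ be the first such entry, which is uniform on $[0,1]$.

Every positive reconstruction value is at least $y/12$. Whichever grid is selected, the squared error at $z$ is therefore at least $\min(z,(y/12-z)_+)^2$. Its mean over $y$ is $z^2-20z^3$, whose mean over $z$ is $\frac{11}{48}\varepsilon^2$. Hence $R(\mathcal G)>0.0329\,\varepsilon^2$.

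**The learned grid.** We have $f\le1/\varepsilon$ everywhere and $f=p$ on $(\varepsilon,1]$. Moreover, $\mathbb E[Y^3;Y\le\varepsilon]\le\frac56\varepsilon^3$, and $Y$ has density at most $15p$ on $(\varepsilon,1]$. Therefore

$$w(a)\le\big(\tfrac56+\tfrac{15}{16}\big)\varepsilon^2+\tfrac{15}8\min(1,\varepsilon/a)^4.$$

Take $B=\varepsilon\cdot\{0,1,2,4,15,26,37,48\}$. Then $\int_0^1\psi_B=5334/(12\cdot48^3)<0.00402$.

For the second term of $w$, substitute $a=\varepsilon x$. On the gaps $[1,2]$ and $[2,4]$, bound the squared distance by $(x-u)(v-x)$, where $u,v$ are the endpoints, and use

$$\int_u^v\frac{(x-u)(v-x)}{x^4}\,dx=\frac{(v-u)^3}{6u^2v^2}.$$

For $x\ge4$, bound it by $(x-4)^2$. This gives

$$\int_0^1\psi_B(a)\min(1,\varepsilon/a)^4\,da\le\varepsilon^3\big(\tfrac1{12}+\tfrac1{24}+\tfrac1{48}+\tfrac1{12}\big)=\tfrac{11}{48}\varepsilon^3.$$

Thus $R^\star\le R(B)<(0.00712+0.00896)\varepsilon^2<0.0161\,\varepsilon^2$, and $R(\mathcal G)/R^\star>2$. $\square$
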